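\documentclass[12pt]{article}

\usepackage{amsfonts, amsmath, amsthm, booktabs, tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Optimal rolling of fair dice using few states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knuth and Yao characterized the algorithms that roll a fair \(n\)-sided die with the fewest flips of a fair coin on average. The usual implementation has a number of states that can be quadratic in \(n\). Here it is shown that for odd \(n \geq 3\), the smallest finite-state machine that is optimal in flips has \(n + L\) states, up to an additive error polynomial in \(\log n\), where \(L < n\) is the multiplicative order of 2 modulo \(n\). For all \(n\), odd or even, \(2n + o(n)\) states suffice. The construction uses fast multiplication to build an optimal tree with very few distinct branches. The formula extends to loaded dice whose probabilities are rationals with odd denominators and take a bounded number of distinct values.
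\end{abstract}

\section{Introduction}

A \emph{machine} is a finite set of states, one of which is the start state. Each state has two arrows, labeled 0 and 1, and each arrow points to a state or to one of the outcomes \(1, \ldots, n\). The machine follows arrows according to independent flips of a fair coin until it reaches an outcome. Outcomes are not counted as states. An algorithm with bounded memory is such a machine, with one state for each possible content of its memory at the time of a flip. Call a machine \emph{optimal} if no algorithm with the same output distribution uses fewer flips on average.

How many states does an optimal machine for a fair \(n\)-sided die need? Write \(S(n)\) for the minimum. Merely reaching \(n\) different outcomes takes \(n - 1\) states, so the question is how much more must be paid for never wasting a flip.

Knuth and Yao~\cite{ky} described all optimal algorithms in terms of infinite trees. For the fair die, Lumbroso~\cite{lumbroso} gave an implementation with two integer registers. Brand~\cite{brand} studied the same scheme and the role played in it by \(L\), the multiplicative order of 2 modulo the odd part of \(n\). Huber and Vargas~\cite{hv} presented a version as a randomness recycler with state \((X, m)\), and counted the memory it uses. Their count prompted the question above.

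Saad, Freer, Rinard and Mansinghka~\cite{fldr} found the depth of an optimal tree that is stored with back edges. For a fair die with \(n\) odd, such a tree has \(nw\) internal nodes, where \(w\) is the number of 1's in a period of the binary expansion of \(1/n\). The recycler also has \(nw\) states, and no two of them can be merged (Lemma~\ref{lem:recycler}). The smaller samplers of~\cite{aldr, fldr} give up exact optimality. The space lower bounds of Draper and Saad~\cite{space} concern a different resource, the memory carried from one sample to the next.

This work determines \(S(n)\) for odd \(n \geq 3\), up to an error that is polynomial in the number of digits of \(n\):
\begin{equation}
\label{eq:main}
n + L - \log_2(n + 1) \;\leq\; S(n) \;\leq\; n + L + (\log_2 n)^{O(1)}.
\end{equation}
The lower bound is attained whenever \(n + 1\) is a power of two. When \(n\) is a power of 3, the recycler has \(n^2/3\) states, while \(S(n) \sim 5n/3\). The upper bound holds for even \(n\) too. So the state of an optimal roller always fits in \(\log_2 n + O(1)\) bits, and for almost all \(n\) optimality is asymptotically free, in that \(S(n) \sim n\). These results count states in a machine built for one \(n\). They do not count the work of building it, and the exponent in~\eqref{eq:main} has not been optimized.

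For an example, take \(n = 5\), so that \(L = 4\). An optimal algorithm must have exactly one way to output each outcome after \(3, 4, 7, 8, \ldots\) flips. The recycler does this with \(1 + 2 + 4 + 3 = 10\) states. The machine in Figure~\ref{fig:five} does it with 7, by using the same four-sided die twice. By~\eqref{eq:main}, \(S(5) = 7\).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.1]
\node (q1) at (0,0) {\(q_1\)};
\node (q2) at (2,0) {\(q_2\)};
\node (q3) at (4,0) {\(q_3\)};
\node (q4) at (6,0) {\(q_4\)};
\node (a) at (1,-1.2) {\(\{1,2,3,4\}\)};
\node (b) at (0,-2.3) {\(\{1,2\}\)};
\node (c) at (2,-2.3) {\(\{3,4\}\)};
\node[draw] (o1) at (-0.5,-3.4) {1};
\node[draw] (o2) at (0.5,-3.4) {2};
\node[draw] (o3) at (1.5,-3.4) {3};
\node[draw] (o4) at (2.5,-3.4) {4};
\node[draw] (o5) at (5,-1.2) {5};
\foreach \x/\y in {q1/q2,q2/q3,q3/q4,q1/a,q2/a,q3/o5,q4/o5,a/b,a/c,b/o1,b/o2,c/o3,c/o4}
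  \draw[->] (\x) to (\y);
\draw[->] (q4) to[bend right=25] (q1);
\end{tikzpicture}
\caption{A smallest optimal machine for a five-sided die. It starts at \(q_1\), and the outcomes are boxed.}
\label{fig:five}
\end{figure}

For every odd \(n\) the machine has this form: a cycle of \(L\) states, with a finite tree \(T_t\) hanging from the \(t\)th state.

\begin{center}
\begin{tabular}{rl}
\toprule
\multicolumn{2}{l}{\textbf{Algorithm} \(\textsf{cycle\_roller}(T_1, \ldots, T_L)\)} \\
\midrule
1) & \(t \leftarrow 1\) \\
2) & while a new flip equals 1 \\
3) & \hspace*{1em} \(t \leftarrow (t \bmod L) + 1\) \\
4) & use new flips to walk from the root of \(T_t\) to a leaf \\
5) & return the outcome at that leaf \\
\bottomrule
\end{tabular}
\end{center}

The difficulty is in choosing the trees. There can be \(n - 1\) of them, with about \(n/2\) leaves each on average, and yet only \((\log n)^{O(1)}\) different trees will be used. Gathering the required leaves into trees amounts to multiplying \(n\) by the binary expansion of \(1/n\). The idea is to spread a fast multiplication circuit over the trees, so that each tree sees only \(O(\log \log n)\) bits of the computation. The trees pass values to one another by trading leaves.

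Section~\ref{sec:ddg} recalls the theorem of Knuth and Yao, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:flow} turns fast multiplication into a flow, which Section~\ref{sec:upper} uses for the upper bound. Section~\ref{sec:loaded} treats loaded dice. All constants in \(O(\cdot)\) are absolute.

\section{Optimal DDGs and their machines}
\label{sec:ddg}

Unrolling a machine from its start state gives a binary tree with outcomes at its leaves, called a \emph{discrete distribution generating} tree, or DDG. The root is on level 0, and a node on level \(j\) has \emph{mass} \(2^{-j}\).

\begin{theorem}[Knuth and Yao~\cite{ky}]
\label{thm:ky}
A DDG for \(p = (p_1, \ldots, p_n)\) has the least possible expected number of flips if and only if, for all \(i\) and \(j\), the number of leaves on level \(j\) with outcome \(i\) equals the \(j\)th bit \(\lfloor 2^j p_i \rfloor \bmod 2\) of \(p_i\).
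\end{theorem}

The theorem fixes the leaves, but it does not say how they are joined. A leaf of an optimal DDG will be identified with its pair \((i, j)\).

Call a probability vector \(p\) \emph{periodic} if \(n \geq 2\) and its entries are positive rationals with odd denominators. Its \emph{period} is the least \(L \geq 1\) for which every \((2^L - 1)p_i\) is an integer. The first \(L\) bits of \(p_i\) then spell out this integer and repeat forever. Write \(S(p)\) for the least number of states of an optimal machine for \(p\). A fair die with an odd number \(n \geq 3\) of sides is periodic, and its period is the order of 2 modulo \(n\).

The recycler of~\cite{hv} starts at \((X, m) = (1, 1)\). On a flip \(\varepsilon\) it sets \((X, m) \leftarrow (X + \varepsilon m, 2m)\). If now \(m \geq n\), it outputs \(X\) when \(X \leq n\), and otherwise subtracts \(n\) from both registers. To save any states, a different tree is required.

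\begin{lemma}
\label{lem:recycler}
For odd \(n \geq 3\), the smallest machine with the same DDG as the recycler has \(\sum_{t=0}^{L-1} (2^t \bmod n) = nw\) states.
\end{lemma}

\begin{proof}
The states reachable after \(t\) flips are the pairs \((X, m_t)\) with \(m_t = 2^t \bmod n\) and \(1 \leq X \leq m_t\). From \((X, m)\), the flips \(000\ldots\) give output \(X\), and the flips \(100\ldots\) give an output congruent to \(X + m\) modulo \(n\). So different pairs have different subtrees. Finally, \(2m_{t-1} - m_t\) is \(n\) times the \(t\)th bit of \(1/n\). Summing over a period gives \(\sum m_t = nw\).
\end{proof}

\section{Lower bounding the number of states}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
For odd \(n \geq 3\), \(S(n) \geq n + L - \log_2(n + 1)\). Equality holds when \(n + 1\) is a power of two.
\end{theorem}

The main step applies to all periodic vectors. Write \(p(C)\) for the total probability of a set \(C\) of outcomes.

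\begin{lemma}
\label{lem:spine}
Let \(p\) be periodic with period \(L\). For some \(k\) with \(S(p) \geq n + L - k\), there are partitions of the outcomes into nonempty sets \(C_1, \ldots, C_k\), and of \(\{1, \ldots, L\}\) into nonempty sets \(U_1, \ldots, U_k\), such that
\begin{equation}
\label{eq:classes}
(2^L - 1)\, p(C_a) = \sum_{t \in U_a} 2^{L - t} \qquad (a = 1, \ldots, k).
\end{equation}
\end{lemma}

\begin{proof}
Take the DDG of a smallest optimal machine. For each \(g \geq 0\), the leaves on levels up to \(gL\) have total mass \(1 - 2^{-gL}\), so level \(gL\) has exactly one internal node. These nodes lie on a single infinite path, the \emph{spine}. Every node off the spine has a finite subtree.

Suppose the spine nodes on levels \(t < t'\) come from the same state. Their subtrees are identical, and each contains all but finitely many nodes of the DDG. So the bits of every \(p_i\) eventually repeat with period \(t' - t\). Since the denominators are odd, every \((2^{t' - t} - 1)p_i\) is an integer, and \(t' - t \geq L\). Hence at least \(L\) states occur on the spine.

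Let \(Q\) be the set of states that occur off the spine. They have finite subtrees, so none of them occurs on the spine. Their arrows form a graph on \(Q\) and the outcomes, with \(|Q| + n\) vertices and \(2|Q|\) edges. If this graph has \(k\) connected components, ignoring directions, then \(k \geq n - |Q|\). Thus \(S(p) \geq L + |Q| \geq n + L - k\).

Every component contains an outcome. Let \(C_a\) be the set of outcomes in component \(a\). For \(1 \leq t \leq L\), the sibling of the spine node on level \(t\) has mass \(2^{-t}\), and all the outcomes in its subtree lie in one set \(C_a\). Put \(t\) in that \(U_a\). The leaves of these \(L\) subtrees are exactly the leaves on levels up to \(L\), among which \(C_a\) has mass \((1 - 2^{-L})p(C_a) > 0\). This gives~\eqref{eq:classes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the fair die, the left side of~\eqref{eq:classes} is \(|C_a|\) times the odd integer \((2^L - 1)/n\). So the largest power of two dividing \(|C_a|\) is \(2^{L - \max U_a}\). These \(k\) powers are distinct, which gives \(n \geq 2^k - 1\).

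If \(n = 2^L - 1\), take a complete binary tree of depth \(L\) and redirect one leaf to the root. This machine is optimal by Theorem~\ref{thm:ky}, and it has \(n\) states.
\end{proof}

\section{Multiplying with a flow}
\label{sec:flow}

For an integer \(X \geq 0\), let \(X_v\) be the binary digit of \(X\) with place value \(2^v\). Fix positive integers \(\alpha, \beta\) and an integer \(0 \leq N < 2^\alpha\), and let \(\ell = \alpha + \beta\).

A \emph{network} for \((N, \alpha, \beta)\) is a finite directed graph, together with \(\beta\) input edges that have no tail and \(\ell\) output edges that have no head. For each integer \(0 \leq X < 2^\beta\) it assigns an integer flow, possibly negative, to each edge, so that
\begin{itemize}
\item input edge \(v\) carries \(2^v N X_v\), for \(0 \leq v < \beta\);
\item output edge \(v\) carries \(2^v (NX)_v\), for \(0 \leq v < \ell\);
\item at each vertex, the flow in equals the flow out.
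\end{itemize}
If the flow on an edge takes \(V\) different values as \(X\) varies, the \emph{cost} of the edge is \(\log_2(1 + V) \geq 1\). The \emph{load} of a vertex is the total cost of the edges that meet it. A flow can be very large and still have a small cost.

\begin{theorem}
\label{thm:network}
Let \(\lambda\) be an integer with \(2 \leq \lambda \leq \ell \leq 2^\lambda\). There is a network for \((N, \alpha, \beta)\) in which each load is \(O(\lambda)\), the loads sum to \(O(\ell \lambda)\), and all flows have absolute value at most \(2^{\ell + O(\lambda)}\).
\end{theorem}

The network is made from Nussbaumer's convolution algorithm~\cite{nussbaumer}, a polynomial relative of Sch\"onhage--Strassen multiplication~\cite{ss}. Several stages of each Fourier transform are done at once, as in external memory algorithms~\cite{av}.

A \emph{circuit} is a sequence of layers that act on integers carried by wires. A layer splits its incoming wires into disjoint groups, and applies a fixed integer matrix, called a \emph{gate}, to each group to produce its outgoing wires. Let \(s = \lceil (\log_2 \lambda)/3 \rceil\), so that \(s4^s = O(\lambda)\). Two kinds of gate are allowed. A \emph{small} gate has at most 2 inputs and 2 outputs. A \emph{large} gate has at most \(4^s\) inputs and \(4^s\) outputs, and its entries are in \(\{0, 1, -1\}\).

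The \emph{gain} of a layer is the largest absolute row or column sum of any of its gates, or 1 if that is larger. The gain of a circuit is the product of the gains of its layers.

\begin{lemma}
\label{lem:circuit}
Let \(m = 2^k\) with \(1 \leq k \leq \lambda\), and let \(a \in \Z[x]/(x^m + 1)\) have coefficients of absolute value at most \(2^\lambda\). For some integer \(D \geq 1\), the map \(f \mapsto Daf\) on this ring is computed by a circuit with \(O(m\lambda)\) wires and gain at most \(2^{7\lambda}\).
\end{lemma}

\begin{proof}
The construction is recursive, with \(s\) held fixed, and allows any bound \(A \geq 1\) on the coefficients of \(a\). For \(m = 2\), use one small gate, of gain at most \(2A\).

For \(m > 2\), let \(g = 2^{\lfloor k/2 \rfloor}\), \(m' = m/g\) and \(y = x^g\). View \(a\) and \(f\) as polynomials in \(x\) of degree less than \(g\) over the integral domain \(\Z[y]/(y^{m'} + 1)\). In this domain \(\omega = y^{m'/g}\) is a primitive \(2g\)th root of unity. The circuit has four steps.
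\begin{enumerate}
\item Compute the \(2g\) values \(f(\omega^j)\) by a Fourier transform of length \(2g\).
\item Multiply each \(f(\omega^j)\) recursively by the constant \(a(\omega^j)\), whose coefficients are bounded by \(gA\). These subcircuits all have the same number of layers and the same factor \(D'\).
\item Apply the transform with root \(\omega^{-1}\). This gives the coefficients \(c_0, \ldots, c_{2g-1}\) of \(2gD'\) times the product of the two polynomials.
\item Output \(c_i + yc_{i+g}\) for \(i < g\). This is a layer of small gates, with gain 2.
\end{enumerate}

To carry out a transform, write \(2g\) as a product of \(O(1 + k/s)\) powers of two, each between 2 and \(2^s\). The Cooley--Tukey factorization~\cite{ct} gives one layer for each factor \(\rho\). That layer consists of disjoint transforms of length \(\rho\), with outputs multiplied by powers of \(y\). Multiplication by a power of \(y\) only permutes wires and changes signs, so it needs no gates of its own.

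A transform of length \(\rho\) uses only powers of \(y^{2m'/\rho}\). It therefore never mixes coefficients whose exponents of \(y\) differ modulo \(2m'/\rho\), and it splits into gates with \(\rho^2/2\) inputs and outputs. Each row and column of such a gate has \(\rho\) nonzero entries, all \(\pm 1\). So these are large gates, and the whole transform has gain at most \(2g\). In step 1, the inputs that are zero padding are omitted.

If the circuit has \(mW(k)\) wires, then
\[
W(k) \leq 2W(\lceil k/2 \rceil) + O(1 + k/s).
\]
The recursion lasts \(\lceil \log_2 k \rceil \leq 3s\) rounds, and round \(i\) contributes \(O(2^i + k/s)\). Hence \(W(k) = O(k)\).

Each round multiplies the gain by at most \(8g^2\) and the bound \(A\) by \(g\). There are at most \(k\) rounds, and their values of \(g\) have product \(m/2\). So the gain is at most \(8^k m^3 2^\lambda \leq 2^{7\lambda}\).
\end{proof}

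\begin{proof}[Proof of Theorem~\ref{thm:network}]
Let \(m\) be the least power of two that is at least \(\max(2, \ell/\lambda)\). Then \(m \leq 2\ell/\lambda \leq 2^\lambda\). Let \(a\) and \(f\) be the polynomials whose coefficients are the base \(2^\lambda\) digits of \(N\) and \(X\), and write \(af = \sum z_j x^j\). Take the circuit of Lemma~\ref{lem:circuit}, which has \(O(\ell)\) wires. Keep only the input wires \(i\) with \(\lambda i < \beta\), since the others always hold 0. For these \(i\), each power \(x^j\) occurring in \(ax^i\) has \(\lambda j < \ell \leq \lambda m\). So reduction modulo \(x^m + 1\) has no effect, and output wire \(j\) holds \(Dz_j\).

\emph{Prices.} Give output wire \(j\) the price \(2^{\lambda j}/D\) if \(\lambda j < \ell\), and 0 otherwise. Work backwards: if a gate \(M\) has the row vector \(\pi\) of prices on its outputs, give its inputs the prices \(\pi M\). (This is the transposed circuit of Tellegen's principle~\cite{bls}.) Make each gate a vertex and each wire an edge, whose flow is its price times its value. Discard the output wires of price 0.

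Flow is conserved at each gate, since \((\pi M)\xi = \pi(M\xi)\) for every input vector \(\xi\). Taking \(f = x^i\) shows that input wire \(i\) has price \(2^{\lambda i}N\). By the bound on the gain, values are integers of absolute value at most \(2^{8\lambda}\), and prices have absolute value at most \(2^{\ell + 7\lambda}\). Prices do not depend on \(X\), so each wire has cost \(O(\lambda)\).

\emph{Inputs and outputs.} For each input wire \(i\), add a vertex that receives the input edges \(v\) with \(\lfloor v/\lambda \rfloor = i\) and emits that wire.

For each remaining output wire \(j\), add a vertex that receives that wire and emits the output edges \(v\) with \(\lfloor v/\lambda \rfloor = j\). Join it to the next such vertex by an edge with flow \(2^{\lambda(j+1)}\kappa_{j+1}\), where
\[
\kappa_0 = 0, \qquad \kappa_{j+1} = \lfloor (z_j + \kappa_j)/2^\lambda \rfloor
\]
are the usual carries. The carries are at most \(\max_j z_j\), and the last one is 0 because \(NX < 2^\ell\). All the new vertices conserve flow and have load \(O(\lambda)\). The total cost so far is \(O(\ell\lambda)\).

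\emph{Large gates.} Small gates already have load \(O(\lambda)\). At a large gate \(M\) with output prices \(\pi\), write the input vector as
\[
\xi = \sum_{0 \leq h < H} 2^{sh}\xi^{(h)}, \qquad H = O(\lambda/s),
\]
where \(\xi_i^{(h)}\) is the \(h\)th base \(2^s\) digit of \(|\xi_i|\), taken with the sign of \(\xi_i\). Replace the gate by one vertex for each input wire \(i\), one for each \(h\), and one for each output wire \(j\). Send flow
\[
2^{sh}(\pi M)_i\, \xi_i^{(h)} \text{ from } i \text{ to } h,
\qquad
2^{sh}\pi_j\,(M\xi^{(h)})_j \text{ from } h \text{ to } j.
\]
Flow is conserved, by linearity. Each new flow is a constant times an integer of absolute value at most \(2^{3s}\), so each new edge has cost \(O(s)\). The vertices \(i\) and \(j\) have load \(O(\lambda + Hs) = O(\lambda)\), and the vertices \(h\) have load \(O(s4^s) = O(\lambda)\). The added cost is \(O(\lambda)\) per wire of the gate, and the flows are still bounded by \(2^{\ell + O(\lambda)}\).

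\emph{Rounding.} The flows may be fractional, and the standard rounding argument repairs this. Fix \(X\). The input and output edges carry integers, and no vertex meets exactly one edge with fractional flow. So if any such edges exist, they contain a cycle, ignoring directions. Push flow around the cycle until one of its edges first reaches an integer, and repeat. Each flow ends at its floor or its ceiling. This at most doubles the number of values on an edge, so all the bounds remain valid.
\end{proof}

\section{Upper bounding the number of states}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
Let \(n \geq 3\), and let \(L\) be the order of 2 modulo the odd part of \(n\), with \(L = 1\) if \(n\) is a power of two. Then \(S(n) \leq n + L + (\log_2 n)^{O(1)}\).
\end{theorem}

A \emph{bundle on level} \(t\) is a finite set of leaves \((i, j)\) whose masses \(2^{-j}\) sum to \(2^{-t}\). Its \emph{shape} is the set of pairs \((i, j - t)\). A \emph{run} is a set of leaves on one level whose outcomes are consecutive. Let \(b = \lceil \log_2 n \rceil + 2\). The first lemma says that it is enough to find bundles with few shapes, spread evenly over the levels.

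\begin{lemma}
\label{lem:machine}
Let \(p\) be periodic with period \(L\). Suppose that the leaves which Theorem~\ref{thm:ky} requires on levels \(1, \ldots, L\) are partitioned into bundles, with at most \(c\) bundles on each level. Suppose that at most \(A\) shapes occur, each a union of at most \(R\) runs. Then
\[
S(p) \leq n + L + 2bRA + (4A)^{2c}.
\]
\end{lemma}

\begin{proof}
First make a state for each dyadic interval of outcomes \(\{a2^h + 1, \ldots, (a+1)2^h\}\) with \(h \geq 1\), with arrows to its two halves. A half of size one is an outcome. This uses fewer than \(n\) states.

Next consider a shape. Its runs split into at most \(2bR\) dyadic intervals, counting those of size one. An interval of size \(2^h\) on level \(j\) of the shape has mass \(2^{h-j}\), and these masses sum to 1. By Kraft's theorem, there is a full binary tree with one leaf at depth \(j - h\) for each interval. Make its internal nodes into states, and identify its leaves with the intervals. Unrolling from its root gives exactly the leaves of the shape. All the shapes together use at most \(2bRA\) states.

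The bundles have total mass \(1 - 2^{-L}\). Lay them side by side on \([0, 1 - 2^{-L})\), heaviest first, giving each a segment whose length is its mass. Each segment is then dyadic, so it lies in one of the maximal dyadic segments
\[
I_t = [1 - 2^{1-t},\ 1 - 2^{-t}), \qquad t = 1, \ldots, L.
\]
Suppose a bundle on level \(j\) lies in \(I_t\). Since \(j \leq L\), this bundle and those after it have total mass at least \(2^{-j} + 2^{-t} - 2^{-L} \geq 2^{-t}\). They are all on levels \(j\) or deeper, so their mass is at most \(2c \cdot 2^{-j}\). Hence \(2^{-j} \geq 2^{-t}/(2c)\), and \(I_t\) holds at most \(2c\) bundles.

Halving \(I_t\) repeatedly until the bundles are reached gives a full binary tree with at most \(2c\) leaves, each labeled by a shape. There are at most \((4A)^{2c}\) such labeled trees, and a subtree of one is another. Make one state for each of them that has at least two leaves, with arrows to its two subtrees. A tree with one leaf is identified with the root of its shape.

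Finally add a cycle of states \(q_1, \ldots, q_L\) joined by their 1 arrows, and start at \(q_1\). Point the 0 arrow of \(q_t\) to the tree for \(I_t\). In the DDG, this tree appears on levels \(t, t + L, t + 2L, \ldots\). So the leaves of the DDG are the given leaves and their shifts by positive multiples of \(L\), once each. By Theorem~\ref{thm:ky} the machine is optimal for \(p\).
\end{proof}

The bundles will be found \(B\) levels at a time, using the following packing problem. Fix integers \(B \geq 1\) and \(0 \leq N < 2^B\). An \emph{item} is a pair \((u, v)\) with \(0 \leq u, v < B\) and \(N_u = 1\). It has weight \(2^{u+v}\), and it is \emph{present} for an integer \(X\) if \(X_v = 1\). There are also \(4^B\) consecutively numbered \emph{tokens}, each of weight 1. A \emph{packet} is a set of items and tokens whose total weight is a power of two.

\begin{lemma}
\label{lem:packets}
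There is a family of at most \((2B)^{O(1)}\) packets, depending only on \(B\) and \(N\), with the following properties. The tokens in each packet form \(O(\log 2B)\) intervals. For every \(0 \leq X < 2^B\), the present items and all the tokens can be partitioned into packets from the family, with at most 7 packets of each weight.
\end{lemma}

\begin{proof}
Let \(\lambda = \lceil \log_2 B \rceil + 2\), so that \(2^{O(\lambda)} = (2B)^{O(1)}\). Let \(d_0\) be the least power of two that is at least \(C\lambda\), where the constant \(C \geq 2\) is chosen below. Split the tokens into one spare token and \(2B\) intervals called \emph{hosts}, where host \(h\) has \(2^{2B-h}\) tokens for \(h = 1, \ldots, 2B\). The spare token is a packet by itself.

\emph{The heaviest items.} Start with each present item that has \(\min(u, v) \geq B - d_0\) as its own packet. Merge pairs of packets of equal weight, by a fixed rule, until the weights are distinct. The result has at most \(2B\) packets and depends on at most \(d_0\) bits of \(X\). So at most \(2B \cdot 2^{d_0}\) packets can arise in this way.

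\emph{The other items.} For each \(d \in \{d_0, 2d_0, 4d_0, \ldots\}\) with \(d < B\), let \(z = \max(B - 2d, 0)\) and consider the two rectangles
\[
[z, B - d) \times [z, B) \qquad \text{and} \qquad [B - d, B) \times [z, B - d).
\]
Every remaining item lies in exactly one of these rectangles. Writing one of them as \([u_0, u_0 + \alpha) \times [v_0, v_0 + \beta)\), with \(\ell = \alpha + \beta\), gives
\begin{equation}
\label{eq:rectangle}
d \leq \ell \leq \min(3d, 2B), \qquad u_0 + v_0 + \ell = 2B - d.
\end{equation}

Apply Theorem~\ref{thm:network} with multiplier \(\lfloor N/2^{u_0} \rfloor \bmod 2^\alpha\) and input \(\lfloor X/2^{v_0} \rfloor \bmod 2^\beta\), and multiply all flows by \(2^{u_0 + v_0}\). The flow on input edge \(v\) is now the total weight of the present items \((u, v_0 + v)\) in the rectangle. All flows have absolute value at most \(F = 2^{2B - d + C_1\lambda}\), for an absolute integer constant \(C_1\).

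Assign the vertices of the two networks for \(d\) to the \(d/4\) hosts with \(d/4 < h \leq d/2\). Different values of \(d\) use different hosts. Each vertex has load \(O(\lambda)\), and the total load is \(O(d\lambda)\). So assigning each vertex in turn to the least loaded host leaves every host with total load at most \(C_2\lambda\), for an absolute constant \(C_2\).

In particular, a host has at most \(C_2\lambda\) ends of edges. Reserve a separate interval of \(F\) of its tokens for each end. The host has at least \(2^{2B - d/2}\) tokens, so there is room if
\[
C_2 \lambda\, 2^{C_1\lambda} \leq 2^{d/2}.
\]
Neither \(C_1\) nor \(C_2\) depends on \(C\), and \(d \geq C\lambda\). Choose \(C\) so large that this always holds.

\emph{Trading.} Given \(X\), carry out the flows as follows.
\begin{itemize}
\item For an edge between two vertices with flow \(\varphi > 0\), the host of the tail gives the first \(\varphi\) tokens reserved for that end to the host of the head. If \(\varphi < 0\), then \(|\varphi|\) tokens go from head to tail in the same way.
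\item For an input edge with nonzero flow, the host of its head receives the corresponding items.
\item For an output edge with nonzero flow \(2^e\), the host of its tail releases the first \(2^e\) tokens reserved for that end. They form a new packet.
\end{itemize}
Flow is conserved, so every host ends with the weight it began with, and is a packet. This includes the hosts that were assigned no vertices.

The final contents of a host are determined by the flows on its edges. So there are at most \(2^{C_2\lambda}\) possibilities for each host, and in each of them the tokens form \(O(\lambda)\) intervals. Each of the \(O(B)\) output edges can release only one particular packet. Therefore only \((2B)^{O(1)}\) packets ever occur.

By~\eqref{eq:rectangle}, a packet of weight \(2^e\) can be released only when \(d < 2B - e \leq 4d\). This allows at most two values of \(d\), and so at most four released packets of that weight. The heaviest items, the hosts and the spare token each contribute at most one more.
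\end{proof}

\begin{lemma}
\label{lem:bundles}
For each \(n \geq 1\) there is a family of \(b^{O(1)}\) shapes, each a union of \(O(b^2)\) runs, with the following property. For every finite set \(E\) of levels, \(\{1, \ldots, n\} \times E\) can be partitioned into bundles with these shapes, with at most 52 bundles on each level.
\end{lemma}

\begin{proof}
If \(n < 12\), make each leaf its own bundle. Otherwise choose \(B \geq 1\) with \(3 \cdot 4^B \leq n < 12 \cdot 4^B\), and write
\[
n = (N + 4^B) + (2^B N' + 2 \cdot 4^B) + a4^B,
\]
where \(0 \leq N, N' < 2^B\) and \(0 \leq a \leq 8\). Split the outcomes into three consecutive groups of these sizes. On each level in \(E\), cut the third group into \(a\) fixed runs of size \(4^B\), each of which is a bundle.

Split the first group into one interval of size \(2^u\) for each \(u\) with \(N_u = 1\), and a reserve of size \(4^B\). Working upwards from the deepest level, cover \(E\) by disjoint windows \(\{J - B + 1, \ldots, J\}\) with \(J \in E\). For each window, set \(X_v = 1\) when \(J - v \in E\), for \(0 \leq v < B\). Let item \((u, v)\) be the interval of size \(2^u\) on level \(J - v\), and let the tokens be the leaves of the reserve on level \(J\). Mass is then \(2^{-J}\) times weight, so the packets of Lemma~\ref{lem:packets} are bundles. On each other level of \(E\) in the window, make the whole reserve one bundle.

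Split the second group into one interval of size \(2^{B+u}\) for each \(u\) with \(N'_u = 1\), and a reserve of size \(2 \cdot 4^B\). This time work downwards, and cover \(E\) by disjoint windows \(\{J, \ldots, J + B - 1\}\) with \(J \in E\). Set \(X_v = 1\) when \(J + B - 1 - v \in E\). Let item \((u, v)\) be the interval of size \(2^{B+u}\) on that level, and let the tokens be consecutive pairs of leaves of the reserve on level \(J\). Mass is now \(2^{1-J}\) times weight. Apply Lemma~\ref{lem:packets} with \(N'\), and treat the reserves on the other levels as before.

In each group, the shape of the bundle made from a packet does not depend on \(J\). So there are \(b^{O(1)}\) shapes, each with \(O(B^2)\) runs. Packets have weights between 1 and \(4^B\), and the values of \(J\) in a group are at least \(B\) apart. Hence a level receives packets from at most three windows of each group. It also receives at most two whole reserves and eight runs from the third group, for a total of at most \(2 \cdot 3 \cdot 7 + 2 + 8 = 52\) bundles.
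\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For odd \(n\), let \(E\) be the set of positions of the 1's among the first \(L\) bits of \(1/n\). Apply Lemma~\ref{lem:bundles}, and then Lemma~\ref{lem:machine} with \(c = 52\).

If \(n\) is a power of two, use a complete binary tree. If \(n = 2^v n'\) with \(n' \geq 3\) odd, take the machine for \(n'\) and replace each outcome by a complete binary tree of depth \(v\). This adds \(n - n'\) states. The bits of \(1/n\) are those of \(1/n'\) shifted by \(v\) places, so the new machine is optimal.
\end{proof}

Since \(L < n\), it follows that \(S(n) \leq 2n + o(n)\). If \(n\) has \(k\) distinct odd prime factors, then \(L \leq n/2^{k-1}\), because \(L\) divides the least common multiple of \(k\) even numbers whose product is at most \(n\). The integers with a bounded number of prime factors have density zero. So \(S(n)/n \to 1\) along a set of integers of density one.

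\section{Extending to loaded dice}
\label{sec:loaded}

Lemma~\ref{lem:bundles} allows any set of levels, so it applies to any group of equally likely outcomes.

\begin{theorem}
\label{thm:loaded}
Let \(p = (p_1, \ldots, p_n)\) be periodic with period \(L\), and suppose its entries take \(r\) distinct values. Then
\[
n + L - r(\log_2 n + 2) \leq S(p) \leq n + L + (r \log_2 2n)^{O(r)}.
\]
\end{theorem}

\begin{proof}
Number the outcomes so that equal probabilities are consecutive, and apply Lemma~\ref{lem:bundles} to each of the \(r\) groups. Lemma~\ref{lem:machine}, with \(c = 52r\) and \(A = rb^{O(1)}\), gives the upper bound.

For the lower bound, use Lemma~\ref{lem:spine} and let \(t_a = \min U_a\). Equation~\eqref{eq:classes} gives \(2^{-t_a} \leq p(C_a) \leq 2^{1 - t_a}\). If \(\theta\) is the largest probability of an outcome in \(C_a\), then \(\theta \leq p(C_a) \leq n\theta\), and so \(\theta/2 \leq 2^{-t_a} \leq n\theta\). Each of the \(r\) values of \(\theta\) allows at most \(\log_2 n + 2\) values of \(t_a\). The \(t_a\) are distinct, so \(k \leq r(\log_2 n + 2)\).
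\end{proof}

The error terms do not depend on \(L\), which for a loaded die can be far larger than \(n\). A counting argument shows that the upper error term cannot be replaced by \(2^{o(r)}(\log n)^{O(1)}\).

\begin{theorem}
For every sufficiently large \(n\), there is a periodic \(p\) with \(n\) outcomes whose period \(L\) satisfies \(S(p) > n + L + 2^{\lfloor n/8 \rfloor}\).
\end{theorem}

\begin{proof}
Let \(K = 2^{\lfloor n/8 \rfloor}\). The number of probability vectors whose entries are positive multiples of \(1/(2^K - 1)\) is
\[
\binom{2^K - 2}{n - 1} = 2^{(1 - o(1))nK},
\]
and each has period at most \(K\). Machines with at most \(\sigma = n + 2K\) states produce at most \((\sigma + n)^{2\sigma} = 2^{(1/2 + o(1))nK}\) distributions. So one of the vectors has \(S(p) > n + 2K \geq n + L + K\).
\end{proof}

\section{Conclusion}

For a fair die with an odd number of sides, an optimal roller needs one state per side and one state per digit in the period of \(1/n\), up to an error polynomial in \(\log n\). The same holds for periodic loaded dice with a bounded number of distinct probabilities.

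For even \(n\), only the upper bound in~\eqref{eq:main} is proved here. An optimal DDG may then have several infinite paths, and Lemma~\ref{lem:spine} does not apply. Whether such paths can save a substantial number of states is left open, as is the best exponent of \(\log n\) in the error.

\end{document}
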